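# About Density Estimates Consistent in All ϕ-Divergences

Claude

*Autonomous unpublished manuscript*

***Abstract*—Consistency theorems for density estimates in Csiszár's ϕ-divergence usually restrict the growth of ϕ. We ask which dominated models admit one estimator consistent for all convex ϕ at once. Call two densities comparable if each is at most a constant multiple of the other. Such an estimator, consistent almost surely or in probability, is shown to exist if and only if the model splits into countably many classes of comparable densities. For Borel or analytic models the condition remains necessary when the estimator may depend on ϕ. For arbitrary models this last assertion is independent of the ZFC axioms. We also characterize the models that admit consistency in all expected ϕ-divergences, in all ϕ-divergences with $\phi(0)<\infty$, and, under a finite entropy assumption, in all those with $\phi(t)=O(t)$ at infinity. The Barron estimator with $m_n$ cells is consistent in all ϕ-divergences at $f$ exactly when $f$ is bounded and $\operatorname{ess\,inf}f\cdot\liminf n/(m_n\log n)>1$. It is never consistent in all expected ϕ-divergences.**

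***Index Terms*—Barron density estimate, divergences of Csiszár, dominating number, existence of consistent estimators, Thompson metric.**

## I. INTRODUCTION

Much is known about density estimators consistent in a prescribed divergence stronger than the $L_1$-distance. Barron [1] and Barron *et al.* [2] obtained consistency in the information divergence by mixing a histogram with a fixed density, and Györfi *et al.* [12] treated the $\chi^2$-divergence. Berlinet, Vajda, and van der Meulen [5] passed to the ϕ-divergences of Csiszár [8]. Under moment conditions, they proved almost sure consistency of the Barron estimator when $\phi(0)<\infty$ and $\phi(t)=O(t\log t)$, and consistency in the mean when $\phi(t)+t\phi(1/t)=O(t^2)$. Optimized and smoothed versions of the estimator were studied in [22] and [3]. On the negative side, Györfi *et al.* [13] showed that no estimator is consistent in the information divergence for all distributions on an infinite alphabet.

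In [5], each enlargement of the class of functions ϕ is paid for by a smaller model. In this paper we ask which models remain when ϕ is not restricted at all and every estimator is allowed. We know of no earlier treatment of this question. The nearest remarks are at the end of [5], where consistency in all ϕ-divergences is asserted to be attainable for purely atomic dominating measures, and is left open for the Barron estimator even at a single density.

The answer involves neither smoothness nor metric entropy. One groups the densities whose ratios are bounded in both directions, and the required estimator exists exactly when there are countably many groups. If a Borel model has uncountably many, a single ϕ defeats all estimators. We give corresponding characterizations for expected divergences and for two one-sided families of divergences. We also settle the above question of [5] on the Barron estimator, and show that the assertion about atomic measures holds only for finitely many atoms.

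Several tools are borrowed. The groups are the parts of the cone of nonnegative functions in the sense of Thompson [21]. General conditions for the existence of consistent estimates go back to Le Cam and Schwartz [15]. Our identification of one among countably many closed hypotheses is the method of Dembo and Peres [9]; see also Devroye and Lugosi [11]. Finite covers defined by density ratios were recently used by Compton *et al.* [7] to bound information-divergence risks. Independence of a learning problem from the axioms of set theory was discovered, for a different problem, by Ben-David *et al.* [4].

## II. THE ESTIMATORS

Let $\nu$ be a nonzero σ-finite Borel measure on $\mathbb R$, and let $\mathbb F_\nu\subset L_1(\nu)$ be the set of probability densities. Inequalities between densities are meant ν-a.e. A *model* is any nonempty set $\mathbb F\subset\mathbb F_\nu$. Under $P_f$ the observations $X_1,X_2,\dots$ are independent with density $f$, and $\mu_n$ is the empirical distribution of the first $n$.

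An *estimator* is a sequence of jointly measurable functions $f_n(y;x_1,\dots,x_n)$ which are densities in $y$. We do not require $f_n\in\mathbb F$, although the estimators constructed for Theorems 1–3 have this property. Those three theorems are invariant under Borel isomorphisms, so they hold on every standard Borel space.

For the *Barron estimator*, ν is a nonatomic probability measure. The line is divided into $m_n$ intervals of equal ν-measure, where $m_n\to\infty$ and $t_n=n/m_n\to\infty$. If the cell $A$ contains $N_A$ of the first $n$ observations, then

$$f_n^B=\frac{N_A+1}{t_n+1}\quad\text{on }A. \tag{1}$$

## III. THE DISTANCES

We write $\|f-g\|$ for the $L_1$-distance and $H(f,g)=\|\sqrt f-\sqrt g\|_2$ for the Hellinger distance, so that $H^2\le\|f-g\|\le2H$. The Kolmogorov distance $\rho$ is the supremum distance between distribution functions. A subset of a model $\mathbb F$ is called *closed* if it is relatively closed in $\mathbb F$ for $\rho$. Every model is separable in all three distances.

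*Definition:* Let $\Phi$ be the class of convex functions $\phi:(0,\infty)\to[0,\infty)$ which vanish at 1 and are not linear in any neighborhood of 1. Put $\phi^*(t)=t\phi(1/t)$ and define the values at 0 as limits. The *ϕ-divergence* is

$$D_\phi(f,g)=\int g\,\phi(f/g)\,d\nu,$$

where the integrand is $f\phi^*(0)$ if $g=0$, and $0\cdot\infty=0$. We put

$$\Phi_0=\{\phi\in\Phi:\phi(0)<\infty\},\qquad \Phi_\infty=\{\phi\in\Phi:\phi^*(0)<\infty\}.$$

The information divergence and all $\chi^p$-divergences come from $\Phi_0$. Their reversed versions come from $\Phi_\infty$, because $D_\phi(f,g)=D_{\phi^*}(g,f)$.

Let $\Psi\subset\Phi$. An estimator is

- *weakly consistent in* $\Psi$ at $f$ if $D_\phi(f,f_n)\to0$ in $P_f$-probability for each $\phi\in\Psi$;
- *strongly consistent in* $\Psi$ at $f$ if, with $P_f$-probability one, $D_\phi(f,f_n)\to0$ for all $\phi\in\Psi$;
- *consistent in the mean in* $\Psi$ at $f$ if $E_fD_\phi(f,f_n)\to0$ for each $\phi\in\Psi$.

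Consistency *on* $\mathbb F$ means consistency at every $f\in\mathbb F$.

*Example 1: Ratio Distances:* Put

$$\Lambda(f,g)=\inf\{K:f\le Kg\},\qquad R(f,g)=\max\{\Lambda(f,g),\Lambda(g,f)\},$$

with $\inf\emptyset=\infty$. Then $R(f,f')\le R(f,g)R(g,f')$, and $\log R$ is Thompson's metric [21]. Finiteness of $R$ is an equivalence relation. Its classes in a model are called the *parts* of that model. A part is *bounded* if $R$ is bounded on it.

*Example 2: Tail Divergences:* For $k=1,2,\dots$ let

$$u_k(f,g)=\int(f-kg)_+\,d\nu,\qquad e_k(f,g)=u_k(f,g)+u_k(g,f).$$

These are the usual building blocks of ϕ-divergences (cf. [16]). They are $L_1$-continuous, and $e_k(f,g)=0$ if and only if $R(f,g)\le k$. For any positive sequence $a=(a_k)$, the locally finite sum

$$\phi_a(t)=\sum_{k\ge1}a_k(t-k)_++\sum_{k\ge1}a_k(1-kt)_+ \tag{2}$$

belongs to $\Phi$ and defines the divergence $D_a=\sum_ka_ke_k$. The first sum in (2) belongs to $\Phi_0$ and the second to $\Phi_\infty$.

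*Application:* Our estimators achieve consistency in $\Phi$ through the two properties $\|f-f_n\|\to0$ and $R(f,f_n)\le K$ for large $n$. The probability of every event, however rare, is then estimated within the factor $K$. Moreover $\int Tf_n\,d\nu\to\int Tf\,d\nu$ for every $f$-integrable $T$, since the error is at most

$$b\|f-f_n\|+(K+1)\int_{|T|>b}|T|f\,d\nu$$

for each $b>0$. Thus the higher moments used for this purpose in [5, Sec. III] are not needed.

## IV. THE RESULTS

*Theorem 1:* For every model $\mathbb F$ the following are equivalent.

i) $\mathbb F$ has at most countably many parts.

ii) Some estimator is weakly consistent in $\Phi$ on $\mathbb F$.

iii) Some estimator is strongly consistent in $\Phi$ on $\mathbb F$.

If i) holds and $p_n$ is any estimator, then there are an estimator $f_n$ with values in $\mathbb F$ and finite constants $K(f)$ such that, for every $f\in\mathbb F$, almost surely for all large $n$,

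$$R(f,f_n)\le K(f),\qquad H(f,f_n)\le2H(f,p_n)+1/n. \tag{3}$$

If $\phi(t)=O((t-1)^2)$ near 1, then $\phi(t)/(\sqrt t-1)^2$ is bounded on compact subsets of $(0,\infty)$. Hence (3) gives $D_\phi(f,f_n)=O(H^2(f,p_n)+n^{-2})$ a.s. for all these ϕ together, whatever their growth.

*Proposition 1:* The following models have at most countably many parts exactly under the stated conditions.

i) The full model $\mathbb F_\nu$: the measure ν is concentrated on a finite set.

ii) An exponential family $f_\theta\propto f\exp(\theta\cdot T)$, with θ in a nonempty open subset of $\mathbb R^d$: the statistic $T$ is essentially bounded on $\{f>0\}$.

iii) A location family $\{f(\cdot-\theta):\theta\in\mathbb R\}$ of Lebesgue densities: $\log f$ is a.e. the sum of a Lipschitz function and a bounded function.

Thus the Laplace, logistic, and Cauchy location families can be estimated in all ϕ-divergences at once, while the normal and uniform ones cannot.

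We next let the estimator depend on ϕ. A model is *analytic* if it is a continuous image, in $L_1(\nu)$, of a complete separable metric space. All Borel models are analytic. The *dominating number* $\mathfrak d$ is the least size of a family of integer sequences such that every integer sequence is eventually bounded above by some member. One always has $\mathfrak d\ge\aleph_1$. If ZFC is consistent, it is consistent both with $\mathfrak d=\aleph_1$ and with $\mathfrak d>\aleph_1$ (see [6]).

*Theorem 2:*

i) Let $\mathbb F$ be analytic with uncountably many parts. There are $\phi\in\Phi$ and an uncountable $\mathbb G\subset\mathbb F$ such that every estimator satisfies

$$D_\phi(f,f_n)=\infty\quad\text{for all }n,\quad P_f\text{-a.s.}, \tag{4}$$

for all but countably many $f\in\mathbb G$.

ii) If $\mathfrak d>\aleph_1$, then i) holds without the assumption that $\mathbb F$ is analytic.

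iii) If $\mathfrak d=\aleph_1$ and ν is not concentrated on a finite set, there is a model with uncountably many parts on which each single $\phi\in\Phi$ has a strongly consistent estimator.

Consider the assertion that a model with a consistent estimator for each ϕ has one estimator consistent for all ϕ. By Theorems 1 and 2 it is true for analytic models. For arbitrary models of Lebesgue densities it is equivalent to $\mathfrak d>\aleph_1$, and so it is independent of ZFC.

The function in i) can be explicit. For the normal location family, the proof shows that one may take $\mathbb G=\mathbb F$ and $\phi=\phi_a$ with $a_k=\exp(\log^3k)$.

For expected divergences the order of the quantifiers matters even in simple models.

*Theorem 3:* Let $\mathbb F$ be any model.

i) Each single $\phi\in\Phi$ has an estimator consistent in the mean on $\mathbb F$ if and only if densities from different parts of $\mathbb F$ are mutually singular.

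ii) One estimator is consistent in the mean in $\Phi$ on $\mathbb F$ if and only if, in addition, every part of $\mathbb F$ is bounded.

The Bernoulli model with parameter in $(0,1)$ satisfies the first condition but not the second.

The one-sided families lead to a local condition. For $C\subset\mathbb F$, $f\in C$, and $r>0$, let $\overline C(f,r)$ and $\underline C(f,r)$ be the essential supremum and infimum of the family of functions $\{g\in C:\rho(g,f)\le r\}$. Each is a.e. the pointwise supremum or infimum of a countable subfamily. Their monotone limits as $r\downarrow0$ are the *local envelopes*

$$\underline C(f)\le f\le\overline C(f).$$

We call $C$ *order-bounded* if its members have a common ν-integrable majorant.

*Theorem 4:* In both statements, consistency may be read as weak or as strong.

a) Some estimator is consistent in $\Phi_0$ on $\mathbb F$ if and only if $\mathbb F$ is a countable union of closed order-bounded sets $C_j$ such that, for some finite constants $K_j$,

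$$\overline{C_j}(f)\le K_jf\quad\text{for all }f\in C_j. \tag{5}$$

b) Let ν be a probability measure and let $f\log f\in L_1(\nu)$ for all $f\in\mathbb F$. Some estimator is consistent in $\Phi_\infty$ on $\mathbb F$ if and only if $\mathbb F$ is a countable union of closed sets $C_j$ such that, for some finite constants $K_j$,

$$K_j\,\underline{C_j}(f)\ge f\quad\text{for all }f\in C_j. \tag{6}$$

*Proposition 2:* Let ν be Lebesgue measure on the indicated domain.

i) The model of all Hölder continuous densities on $[0,1]$, with arbitrary exponents and constants, satisfies the conditions in both a) and b). The model of all log-concave densities on $\mathbb R$ satisfies the condition in a).

ii) The model of all continuous densities on $[0,1]$ violates the condition in a).

iii) Some $L_1$-compact model on $\mathbb R$ violates the condition in a), although each single $\phi\in\Phi_0$ has a strongly consistent estimator on it.

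The Hölder model has uncountably many parts, because supports vary. Solvability of both one-sided problems therefore does not imply solvability of the two-sided one. By iii), Theorem 2 i) has no analog for $\Phi_0$.

*Theorem 5:* Let ν be a nonatomic probability measure and $f\in\mathbb F_\nu$. Put

$$\alpha=\operatorname{ess\,inf}f,\qquad\lambda=\liminf_{n\to\infty}\frac n{m_n\log n}.$$

The estimator $f_n^B$ is consistent in $\Phi$ at $f$, weakly or strongly, if and only if $f$ is essentially bounded, $\alpha>0$, and $\alpha\lambda>1$. There is no $f$ at which it is consistent in the mean in $\Phi$.

## V. PROOFS OF THE RESULTS

We may assume that ν is a probability measure. This is a hypothesis of Theorems 4 b) and 5, and the other theorems are unaffected by passing to an equivalent dominating measure. Lebesgue measure is retained in the concrete examples.

Put $r_n=n^{-1/4}$ and $\Omega_n=\{\rho(\mu_n,f)\le r_n\}$. The Dvoretzky–Kiefer–Wolfowitz inequality [18] gives

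$$P_f(\Omega_n^c)\le2e^{-2\sqrt n}, \tag{7}$$

so that a.s. $\Omega_n$ occurs for all large $n$.

We shall need a *universal pilot*, i.e., an estimator with $\|f-p_n\|\to0$ a.s. for all $f\in\mathbb F_\nu$ (cf. [2]). Take the histogram relative to ν on nested interval partitions which generate the Borel sets and have at most $n^{1/5}$ cells. Put $p_n=1$ if an observation falls in a ν-null cell. The bias tends to zero in $L_1$ by martingale convergence, and the random error is at most $2n^{1/5}\rho(\mu_n,f)$.

For a given ϕ, let $M(K)$ be its maximum on $[1/K,K]$. By convexity, $\phi(t)\le L|t-1|$ on this interval for some $L=L(\phi,K)$. Therefore

$$R(f,g)\le K\quad\Longrightarrow\quad D_\phi(f,g)\le\min\{L\|f-g\|,\ M(K)\}. \tag{8}$$

For $\phi\in\Phi_0$ a linear bound holds on all of $[0,K]$. Then $\Lambda(f,g)\le K$ suffices for $D_\phi(f,g)\le L\|f-g\|$.

*Lemma 1:* Fix $f\in\mathbb F_\nu$ and an estimator $f_n$.

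i) On the event where $\|f-f_n\|\to0$ and $\limsup R(f,f_n)<\infty$, we have $D_\phi(f,f_n)\to0$ for all $\phi\in\Phi$.

ii) Weak consistency in $\Phi$ at $f$ implies $E_f\|f-f_n\|\to0$ and

$$\lim_{k\to\infty}\limsup_{n\to\infty}P_f\{R(f,f_n)>k\}=0. \tag{9}$$

iii) Consistency in the mean in $\Phi$ at $f$ implies that, for some $K$, $R(f,f_n)\le K$ a.s. for all $n\ge K$.

Parts i) and ii) also hold for $\Phi_0$ with $\Lambda(f,f_n)$ in place of $R(f,f_n)$, and for $\Phi_\infty$ with $\Lambda(f_n,f)$.

*Proof:* Part i) follows from (8). The first claim of ii) follows by taking $\phi(t)=|t-1|$, since $\|f-f_n\|\le2$.

If (9) fails, there are $\delta>0$ and $n_1<n_2<\cdots$ with $P_f\{e_k(f,f_{n_k})>0\}>\delta$. Choose $a_k$ so large that $P_f\{a_ke_k(f,f_{n_k})\ge1\}>\delta$. Then $P_f\{D_a(f,f_{n_k})\ge1\}>\delta$ for all $k$, which contradicts weak consistency.

If the conclusion of iii) fails, there are $n_k\ge k$ with $E_fe_k(f,f_{n_k})>0$. Let $a_k$ be the reciprocal of this number. Then $E_fD_a(f,f_{n_k})\ge1$ for all $k$.

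For the one-sided versions, use the remark after (8), the identity $D_\phi(f,g)=D_{\phi^*}(g,f)$, and only one of the sums in (2). □

We say that a sequence $a$ *separates* $f$ and $f'$ if

$$a_k\,e_{k^2}(f,f')\ge k\quad\text{for infinitely many }k. \tag{10}$$

Any two densities in different parts are separated by some $a$.

*Lemma 2:* If $a$ separates $f$ and $f'$, then $D_a(f,g)+D_a(f',g)=\infty$ for every density $g$. If $a$ separates every two members of a set $\mathbb G$, then every estimator satisfies (4) with $\phi=\phi_a$ for all but countably many $f\in\mathbb G$.

*Proof:* Integrate the inequality

$$(f-k^2f')_+\le(f-kg)_++k(g-kf')_+$$

and add the same inequality with $f$ and $f'$ interchanged. This gives

$$e_{k^2}(f,f')\le k\,[e_k(f,g)+e_k(f',g)].$$

Multiplying by $a_k/k$ and summing proves the first claim.

Hence, for each $n$, the sets $\{x\in\mathbb R^n:D_a(f,f_n(\cdot;x))<\infty\}$, $f\in\mathbb G$, are disjoint. Only countably many of them have positive $\nu^n$-measure, and the others are null under every $P_f$. □

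*Lemma 3:*

i) For integrable $l$ and $h$, the sets $\{g\in\mathbb F:g\ge l\}$ and $\{g\in\mathbb F:g\le h\}$ are closed.

ii) If the densities $g,g_1,g_2,\dots$ are uniformly integrable and $\rho(g_i,g)\to0$, then $P_{g_i}(B)\to P_g(B)$ for every $n$ and every Borel set $B\subset\mathbb R^n$.

*Proof:* Inequalities between integrals over intervals pass to $\rho$-limits and then extend to all Borel sets. This proves i).

The convergence in ii) holds for finite unions $B'$ of products of intervals. For any density $q$ and $b>0$,

$$P_q(B\triangle B')\le b^n\nu^n(B\triangle B')+n\int_{q>b}q\,d\nu.$$

Choosing first $b$ and then $B'$ makes this uniformly small over the given densities. □

The first step of the next proof is the identification method of [9].

*Lemma 4:* Let $\mathbb F$ be the union of nonempty closed sets $C_1,C_2,\dots$, and let $j(f)$ be the least $j$ with $f\in C_j$. Let $k_n\to\infty$ be positive integers and let $p_n$ be an estimator. There are statistics $J_n\le k_n$ and an estimator $f_n\in C_{J_n}$ such that, for every $f\in\mathbb F$ and $n\ge n_0(f)$, on $\Omega_n$

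$$J_n=j(f),\qquad H(f,f_n)\le2H(f,p_n)+1/n.$$

*Proof:* Let $J_n$ be the least $j\le k_n$ with $\rho(\mu_n,C_j)\le r_n$, and let $J_n=1$ if there is none. For large $n$ we have $k_n\ge j(f)$ and $\rho(f,C_j)>2r_n$ for all $j<j(f)$. Then $J_n=j(f)$ on $\Omega_n$.

Fix an $L_1$-dense sequence in each $C_j$. Let $f_n$ be the first term $g$ of the sequence in $C_{J_n}$ such that

$$H(g,p_n)<H(C_{J_n},p_n)+1/n.$$

All distances to $C_j$ are infima over its dense sequence, so $J_n$ and $f_n$ are measurable. When $f\in C_{J_n}$, the triangle inequality gives the stated bound. □

*Proof of Theorem 1:* Assume i) and choose a representative $g_i$ of each part. The sets $\{f\in\mathbb F:R(f,g_i)\le k\}$, $k=1,2,\dots$, cover $\mathbb F$ and are closed by Lemma 3. Enumerate them as $C_1,C_2,\dots$ and apply Lemma 4. Almost surely, for large $n$, both $f$ and $f_n$ belong to $C_{j(f)}$, on which $R$ is bounded. This proves (3). With a universal pilot, Lemma 1 i) yields iii), and iii) implies ii).

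Assume ii). By (9), for each representative $f$ of a part there is an $n$ such that

$$\{x\in\mathbb R^n:R(f,f_n(\cdot;x))<\infty\}$$

has positive $\nu^n$-measure. For fixed $n$, the sets belonging to different parts are disjoint. Hence there are only countably many parts. □

*Proof of Theorem 2:* i) We use a Cantor scheme, as in the elementary cases of Silver's dichotomy [20], and keep track of the separation at each level.

Let $\mathbb F=\gamma(S)$, with γ continuous and $S$ complete and separable. Let $O$ be the union of all open sets whose image meets only countably many parts. By the Lindelöf property, $\gamma(O)$ meets only countably many parts. Thus $Z=S\setminus O$ is nonempty and complete, and the image of each nonempty relatively open subset of $Z$ meets uncountably many parts.

Start with $V_\emptyset=Z$. Suppose that nonempty relatively open sets $V_s$ are given for all binary words $s$ of length $k-1$. Choose two points in each $V_s$ so that the $2^k$ images lie in different parts. The function $e_{k^2}$ is positive on each pair of these images. By continuity, there are $\varepsilon_k>0$ and relatively open neighborhoods $V_{s0},V_{s1}$ of the chosen points, of diameter at most $1/k$ and with closures in $V_s$, such that

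$$e_{k^2}(\gamma(z),\gamma(z'))\ge\varepsilon_k$$

whenever $z$ and $z'$ lie in different sets of level $k$.

Each infinite binary word determines a point of $Z$. Let $\mathbb G$ consist of the images of these points, and put $a_k=k/\varepsilon_k$. The images of two different words satisfy the inequality in (10) for all large $k$. So $\mathbb G$ is uncountable and Lemma 2 applies.

For two different normal densities with the same variance,

$$e_{k^2}(f,f')\ge\tfrac12P_f\{f(X_1)\ge2k^2f'(X_1)\}\ge\exp(-c\log^2k),\qquad k\ge2,$$

where $c$ depends on the pair. This justifies the example after the theorem.

ii) Let $\mathbb G$ consist of $\aleph_1$ densities from different parts. The sequences $\lceil k/e_{k^2}(f,f')\rceil$, for distinct $f,f'\in\mathbb G$, form a family of size less than $\mathfrak d$. Hence some positive sequence $a$ exceeds each of them infinitely often. Apply Lemma 2.

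iii) There are infinitely many disjoint sets of positive measure, and their measures tend to zero. We can therefore choose disjoint sets $A_{k,i}$, $k,i\ge1$, with $0<\nu(A_{k,i})\le4^{-k}2^{-i}$. For a sequence $b$ of positive integers define the density

$$f_b=c_b\Big(1+\sum_kk\,1_{A_{k,b_k}}\Big), \tag{11}$$

where the normalizing constant satisfies $1/2\le c_b\le1$. If $b_k\ne b'_k$, then $f_b/f_{b'}\ge(k+1)/2$ on $A_{k,b_k}$. So sequences differing infinitely often give different parts.

Let $(d^\xi)_{\xi<\omega_1}$ be a dominating family. By transfinite recursion choose $b^\xi$ eventually strictly larger than each of the countably many sequences $d^\zeta$, $\zeta\le\xi$, and $b^\zeta$, $\zeta<\xi$. The model $\mathbb F=\{f_{b^\xi}:\xi<\omega_1\}$ has uncountably many parts.

Given ϕ, choose positive integers $w_k$ with $2^{w_k}\ge kM(4k)$, and put

$$h_m=m+\sum_k\sum_{i\ge w_k}k\,1_{A_{k,i}},\qquad B_m=\{f\in\mathbb F:1/2\le f\le h_m\}.$$

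If $b_k\ge w_k$ for all $k\ge m$, then $1/2\le f_b\le h_m$. All but countably many $b^\xi$ eventually exceed $w$. Thus the closed sets $B_m$, together with countably many singletons, cover $\mathbb F$. Apply Lemma 4 to this cover, with a universal pilot. Almost surely $\|f-f_n\|\to0$, and eventually either $f_n=f$, or $f$ and $f_n$ belong to one fixed $B_m$.

In the second case $f_n\phi(f/f_n)$ tends to zero in ν-measure and is at most $h_mM(2h_m)$. The integral of this majorant over the sets $A_{k,i}$ with $k\ge m$ and $i\ge w_k$ is at most

$$\sum_k2kM(4k)\,4^{-k}2^{1-w_k}<\infty.$$

Elsewhere $h_m\le2m$. Dominated convergence gives $D_\phi(f,f_n)\to0$. □

*Proof of Theorem 3:* Suppose that $f$ and $f'$ lie in different parts and that $S=\{ff'>0\}$ has positive measure. Choose $a$ separating them. If $E_fD_a(f,f_n)$ and $E_{f'}D_a(f',f_n)$ were both finite, both divergences would be finite for $\nu^n$-almost every sample in $S^n$. This contradicts Lemma 2. Singularity is therefore necessary in both i) and ii).

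Now let one estimator be consistent in the mean in $\Phi$, and fix $f\in\mathbb F$. By Lemma 1 iii), $R(f,f_n)\le K$ holds $P_f$-a.s. for $n\ge K$. If $f'$ is in the same part, the laws of $n$ observations under $f$ and $f'$ are equivalent, so the same bound holds $P_{f'}$-a.s. Since $E_{f'}\|f'-f_n\|\to0$, it follows that $R(f,f')\le K$. Thus the part is bounded.

Conversely, mutually singular parts have essentially disjoint supports of positive measure. They are countable in number, and $X_1$ a.s. identifies the true one. We may therefore assume that $\mathbb F$ is a single part.

If this part is bounded, apply Lemma 4 with all $C_j=\mathbb F$ and a universal pilot. By (8), $E_fD_\phi(f,f_n)\le LE_f\|f-f_n\|\to0$ for every ϕ. This completes ii).

For i), fix ϕ and $g\in\mathbb F$. Let $C_j=\{f\in\mathbb F:R(f,g)\le j\}$, and let $k_n\to\infty$ so slowly that $M(k_n^2)\le n$. Apply Lemma 4 with a universal pilot. For large $n$, we have $R(f,f_n)\le k_n^2$ always, and $R(f,f_n)\le j(f)^2$ on $\Omega_n$. By (7) and (8),

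$$E_fD_\phi(f,f_n)\le LE_f\|f-f_n\|+2ne^{-2\sqrt n}\to0.\qquad\square$$

*Proof of Theorem 4:* We first show that the conditions give strong consistency. Take $J_n$ from Lemma 4 and write $C=C_{J_n}$, $K=K_{J_n}$. Let $q_n$ be the first term of the dense sequence in $C$ with $\rho(q_n,\mu_n)<2r_n$, or its first term if there is none. Almost surely, for large $n$, $J_n=j(f)$ and $\rho(f,q_n)<3r_n$. Consequently

$$\underline C(f,6r_n)\le\underline C(q_n,3r_n)\le f\le\overline C(q_n,3r_n)\le\overline C(f,6r_n). \tag{12}$$

With a universal pilot $p_n$, put

$$v_n=\max\{p_n,\ \overline C(q_n,3r_n)/K\}\ \text{ in case a)},$$
$$v_n=\min\{p_n,\ K\underline C(q_n,3r_n)\}\ \text{ in case b)}.$$

Let $f_n=v_n/\|v_n\|$, with $f_n=p_n$ if $\|v_n\|=0$. This is measurable because $(J_n,q_n)$ takes countably many values.

In case a), (12) gives

$$|v_n-f|\le|p_n-f|+(\overline C(f,6r_n)/K-f)_+.$$

In case b) the last term is replaced by $(f-K\underline C(f,6r_n))_+$. By (5) or (6) and dominated convergence, $\|v_n-f\|\to0$. Hence $\|f_n-f\|\to0$. By (12), eventually $f\le2Kf_n$ in case a) and $f_n\le2Kf$ in case b). Lemma 1 i) applies.

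For necessity, let $f_n$ be weakly consistent. Write $\Delta(g,q)$ for $\Lambda(g,q)$ in case a) and for $\Lambda(q,g)$ in case b). By Lemma 1 ii), the sets

$$W_K=\{g\in\mathbb F:P_g\{\Delta(g,f_n)\le K\}\ge3/4\text{ for all }n\ge K\},\qquad K=1,2,\dots,$$

cover $\mathbb F$. We proceed in three steps.

1) *Uniformly integrable pieces.* In case a), let $h_K=\int f_K(\cdot;x)\,d\nu^K(x)$, which is a density. If $g\in W_K$, then $g\le Kf_K(\cdot;x)$ for all $x$ in a set of positive $\nu^K$-measure. Integration over this set shows that $g\le Nh_K$ for some integer $N$. Put $U=\{g\in\mathbb F:g\le Nh_K\}$.

In case b), put $U=\{g\in\mathbb F:\int g\log g\,d\nu\le N\}$. This set is closed because the information divergence is lower semicontinuous under weak convergence.

In both cases $U$ is closed and uniformly integrable, and the sets $C=W_K\cap U$, indexed by $K$ and $N$, cover $\mathbb F$.

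2) *Each $C$ is closed.* Let $g_i\in C$ converge in $\rho$ to $g\in\mathbb F$. Then $g\in U$. Fix $n\ge K$ and put $B_i=\{\Delta(g_i,f_n)\le K\}\subset\mathbb R^n$. By Lemma 3 ii), for every $m$,

$$P_g\Big(\bigcup_{i\ge m}B_i\Big)=\lim_{l\to\infty}P_{g_l}\Big(\bigcup_{i\ge m}B_i\Big)\ge3/4.$$

Thus $P_g(\limsup B_i)\ge3/4$. By Lemma 3 i), $\Delta(g,f_n)\le K$ on $\limsup B_i$. So $g\in W_K$.

3) *The envelopes.* Fix $f\in C$. Choose a countable $C'\subset C$ which realizes the envelopes around $f$ at all radii $1/i$. Since $E_f\|f_n-f\|\to0$, along a subsequence $E_f|f_n(y)-f(y)|\to0$ for a.e. $y$. By Fubini's theorem, for a.e. $y$ we also have, for all $g\in C'$ and $n\ge K$,

$$P_g\{g(y)\le Kf_n(y)\}\ge3/4\ \text{ in case a)},\qquad P_g\{f_n(y)\le Kg(y)\}\ge3/4\ \text{ in case b)}. \tag{13}$$

Fix such a $y$ and $\varepsilon>0$. For some $n\ge K$ the event $\{|f_n(y)-f(y)|<\varepsilon\}$ has $P_f$-probability above $1/2$. By Lemma 3 ii), it has $P_g$-probability above $1/2$ for all $g\in C'$ sufficiently $\rho$-close to $f$. It then meets the event in (13). For these $g$ we obtain $g(y)\le K(f(y)+\varepsilon)$ in case a), and $Kg(y)\ge f(y)-\varepsilon$ in case b). Letting $\varepsilon\downarrow0$ proves (5) and (6). □

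The next proof uses the kind of argument that gives Erdős–Rényi laws for empirical increments (cf. [17]).

*Proof of Theorem 5:* By the quantile transformation we may take ν uniform on $[0,1]$. The regular histogram with $m_n\to\infty$ and $t_n\to\infty$ is a.s. $L_1$-consistent for every density [10, Ch. 3]. Its distance from $f_n^B$ is at most $2/(t_n+1)$. Hence $\|f-f_n^B\|\to0$ a.s.

1) *Sufficiency.* Let $\alpha\le f\le\beta<\infty$, and choose $1/\alpha<\lambda'<\lambda$. Eventually $t_n\ge\lambda'\log n$. By (1) and Lemma 1 i), it is enough to bound all $N_A/t_n$ away from zero and infinity for large $n$.

Since $E_fe^{N_A}\le e^{2\beta t_n}$, we have $P_f\{N_A\ge Kt_n\}\le n^{-3}$ for a large constant $K$. The union bound over cells and the Borel–Cantelli lemma give the upper bound.

For the lower bound, choose $\eta,\varepsilon\in(0,1)$ so small that

$$\kappa=\alpha\lambda'\,\frac{1-\eta}{1+\eta}\,(1-\varepsilon+\varepsilon\log\varepsilon)>1.$$

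Put $n_i=\lceil(1+\eta)^i\rceil$ and $\ell_i=\lambda'(\log n_i)/n_{i+1}$. Consider the subintervals of $[0,1]$ of length $(1-\eta)\ell_i$ whose left endpoint is a multiple of $\eta\ell_i$. There are $O(n_i)$ of these test intervals, and every subinterval of length $\ell_i$ contains one.

The count of the first $n_i$ observations in a test interval has mean at least $s_i=\alpha(1-\eta)\ell_in_i$. By Chernoff's bound, it is at most $\varepsilon s_i$ with probability at most

$$\exp\{-s_i(1-\varepsilon+\varepsilon\log\varepsilon)\}=n_i^{-\kappa+o(1)}.$$

The union bounds are summable in $i$. So a.s., for large $i$, all these counts exceed $\varepsilon s_i$.

If $n_i\le n<n_{i+1}$, each cell has length $1/m_n\ge\ell_i$, and thus contains at least $1/(2m_n\ell_i)$ disjoint intervals of length $\ell_i$. Therefore

$$N_A\ge\frac{\varepsilon\alpha(1-\eta)n_i}{2m_n},$$

which is at least a fixed positive multiple of $t_n$.

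2) *Necessity.* Assume weak consistency. By (9), $R(f,f_n^B)<\infty$ with positive probability for some $n$. Since $f_n^B$ takes finitely many positive values, $f$ is bounded and $\alpha>0$.

Suppose that $\alpha\lambda\le1$, and pass to a subsequence on which $t_n/\log n\to\lambda$. Then $m_n=n^{1-o(1)}$. Fix $0<\varepsilon<\alpha$ and $\alpha<\alpha'<\alpha+\varepsilon$. The cell averages of $f$ converge to $f$ in $L_1$, and $\nu\{f<\alpha'\}>0$. So a fixed positive fraction of the cells have probability at most $\alpha'/m_n$. For each of these, stochastic monotonicity and Stirling's formula give

$$P_f\{N_A\le\varepsilon t_n\}\ge P\{\operatorname{Bin}(n,\alpha'/m_n)=\lfloor\varepsilon t_n\rfloor\}=e^{-t_n(I+o(1))},$$

where $I=\alpha'-\varepsilon-\varepsilon\log(\alpha'/\varepsilon)<\alpha$. Thus $\lambda I<1$, and the expected number of cells with $N_A\le\varepsilon t_n$ is at least $n^{1-\lambda I+o(1)}\to\infty$.

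Multinomial counts are negatively associated [14], so the variance of this number does not exceed its mean. By Chebyshev's inequality such a cell exists with probability tending to one. For large $n$ we have $f_n^B\le2\varepsilon$ on it, whence $R(f,f_n^B)\ge\alpha/(2\varepsilon)$. As ε is arbitrary, this contradicts (9).

3) *Expected divergences.* Consistency in the mean would give $R(f,f_n^B)\le K$ a.s. for $n\ge K$, and in particular $\alpha>0$. But with positive probability some cell is empty, and then $R(f,f_n^B)\ge\alpha(t_n+1)\to\infty$. □

*Proof of Proposition 1:* i) On a finite set, parts correspond to supports. Otherwise (11) supplies uncountably many parts.

ii) The densities $f_\theta$ and $f_{\theta'}$ share a part exactly when $(\theta-\theta')\cdot T$ is essentially bounded on $\{f>0\}$. The vectors with this property form a linear subspace. Countably many translates of it cover an open set only if it is all of $\mathbb R^d$.

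iii) The stated form of $\log f$ puts all translates in one part. Conversely, the sets $\Theta_k=\{\theta:R(f,f(\cdot-\theta))\le k\}$ are closed in $\mathbb R$ and symmetric, and $\Theta_k+\Theta_l\subset\Theta_{kl}$. If there are countably many parts, countably many translates of these sets cover $\mathbb R$. By Baire's theorem some $\Theta_k$ contains an interval. Hence $[-1,1]\subset\Theta_K$ for some $K$, and

$$R(f,f(\cdot-\theta))\le K^{|\theta|+1}.$$

Let $w(\theta)=e^{-b|\theta|}$ with $b>\log K$. By Fubini's theorem, $f*w$ lies a.e. between two positive multiples of $f$. The function $f*w$ is positive, and its logarithm is $b$-Lipschitz. □

*Proof of Proposition 2:* i) Let $C_j$ consist of the densities on $[0,1]$ with $|g(x)-g(y)|\le j|x-y|^{1/j}$. These sets cover the Hölder model and are compact in the uniform norm. So they are closed and order-bounded, and $\rho$-convergence in them is uniform convergence. Both local envelopes equal $f$.

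The log-concave model is covered by its closed subsets $\{g\le je^{-|x|/j}\}$. If log-concave densities converge in distribution to a log-concave density $f$, they converge at every continuity point of $f$ [19]. Thus the upper envelopes equal $f$ a.e.

ii) The continuous densities whose zero set has measure at least $1/2$ form a complete space $Y$ in the uniform norm. By Baire's theorem, in any countable closed cover of the model some member $C$ contains a nonempty open subset $O$ of $Y$. Take $g\in O$, and let $f$ be the normalization of $(g-\eta)_+$. For small $\eta>0$ we have $f\in O$, and the zero set of $f$ has measure above $1/2$ and contains an open interval $I$.

Fix a small $\varepsilon>0$. Add to $f$ a triangular bump of height ε anywhere in $I$, and normalize. For all sufficiently narrow bumps the result lies in $O$, and it is as $\rho$-close to $f$ as we please. Hence $\overline C(f)\ge\varepsilon/2$ a.e. on $I$, where $f=0$. This violates (5).

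iii) For $\theta\in[0,1]^{\mathbb N}$, let $f_\theta$ be the uniform density on

$$[-1,0]\cup\bigcup_{k\ge1}[\theta_k,\theta_k+4^{-k}].$$

Its nonzero value lies in $[3/4,1]$. The map $\theta\mapsto f_\theta$ is $L_1$-continuous for the product topology, so its image $\mathbb F$ is compact.

In any countable closed cover of $\mathbb F$, the preimage of some member $C$ has an interior point θ. For large $k$, an arbitrary change of $\theta_k$ alone keeps the density in $C$ and moves it by $O(4^{-k})$ in $L_1$. Thus $\overline C(f_\theta)\ge3/4$ a.e. on $[0,1]$. But $f_\theta$ vanishes on a subset of $[0,1]$ of measure at least $2/3$, so (5) fails.

Now fix $\phi\in\Phi_0$. As in the proof of Theorem 4, select $q_n\in\mathbb F$ with $\rho(f,q_n)<3r_n$ eventually a.s. By compactness, $\|f-q_n\|\le\delta_n$ eventually, where $\delta_n\to0$ is nonrandom and does not depend on $f$. Put

$$f_n=(1-y_n)q_n+(y_n/3)1_{[-1,2]},$$

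where $0<y_n\le1/3$ tends to zero so slowly that $\delta_nM(3/y_n)\to0$. The set $\{f>0=q_n\}$ eventually has measure at most $2\delta_n$. On it $f_n\le1$ and $1\le f/f_n\le3/y_n$, while elsewhere $f\le2f_n$. Therefore, almost surely for large $n$,

$$D_\phi(f,f_n)\le L\|f-f_n\|+2\delta_nM(3/y_n)\to0.\qquad\square$$

## VI. CONCLUSIONS

For a dominated model, the possibility of estimation in all ϕ-divergences is decided by the parts of the model. The necessary and sufficient conditions are as follows.

| | One estimator for all ϕ | An estimator for each ϕ |
|---|---|---|
| Almost surely, or in probability | Countably many parts | Countably many parts, provided the model is analytic or $\mathfrak d>\aleph_1$ |
| In the mean | Parts mutually singular and bounded | Parts mutually singular |

When ν is not concentrated on a finite set and $\mathfrak d=\aleph_1$, the upper right condition fails to be necessary for some models. If $m_n\log n=o(n)$, the Barron estimator is strongly consistent in all ϕ-divergences on the whole part of $\mathbb F_\nu$ containing the constant density, and at no other density.

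For the one-sided families, counting parts is replaced by the envelope conditions (5) and (6). Condition (6) is sufficient for every model, but our proof of its necessity uses the entropy assumption to obtain uniform integrability. We do not know the exact condition for $\Phi_\infty$ without such an assumption.
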